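# THE WORST-CASE CONVERGENCE RATE OF THE HYBRID METROPOLIS CHAIN

Claude

*Autonomous unpublished manuscript*

Păun bounded the convergence rate of his hybrid Metropolis chain in terms of the branching numbers $r_l$ and the probability ratios $f_l$, $1\le l\le s$, and asked whether the bound is the best one. We replace his bound on the ergodicity coefficient by one which is attained whenever the chain ends with an exact block update. Then, for $f_l$ bounded away from $0$, we show that the relaxation time is at most $T=\prod_l(1+f_l)/(2\sqrt{f_l})$ times a factor polylogarithmic in $T$, whatever the $r_l$ are. Păun's bound gives at least $T^2$. Our bound also holds for the mixing time, with an additive term doubly logarithmic in the number of states. The quantity $T$ is optimal up to the polylogarithmic factor when all $r_l$ are even. When $r_l$ and $f_l$ do not depend on $l$, we find the exact exponential growth rate of the worst mixing time, for either parity.

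*AMS 2020 Subject Classification:* 60J10, 60J22, 65C05, 68Q25.

*Key words:* hybrid Metropolis chain, systematic scan, ergodicity coefficient, Santha–Vazirani source, convergence rate.

## 1. NESTED PARTITIONS AND THE OVERLAP OF SOURCES

This section fixes the notation and proves three inequalities needed for the chain of [12]. The chain itself is recalled in Section 2.

Set $\langle m\rangle=\{1,\dots,m\}$ and $y_+=\max(y,0)$. Let $S$ be a finite set. Let
$$\Delta_1=(S),\ \Delta_2,\ \dots,\ \Delta_{t+1}=(\{z\})_{z\in S}$$
be partitions of $S$ such that each block of $\Delta_l$ is the union of $r_l\ge2$ blocks of $\Delta_{l+1}$, called its *children*. Fix $s\in\langle t\rangle$ and $f_1,\dots,f_s\in(0,1]$. Set
$$g_l=1/f_l,\quad \delta_l=\ln g_l,\quad \delta_{\max}=\max_l\delta_l,\quad c_l=\ln\cosh(\delta_l/2),$$
$$T=\prod_{l=1}^s\frac{1+f_l}{2\sqrt{f_l}}=\exp\sum_{l=1}^s c_l,\qquad \Lambda=1+\ln T,\qquad N=r_1r_2\cdots r_s.$$

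Let $f_*>0$ be a lower bound for all the $f_l$. **The letter $C$ denotes positive constants depending only on $f_*$**, which may change from one occurrence to the next. Thus
$$\delta_l^2/C\le c_l\le\delta_l^2/8,\qquad \sum_l\delta_l^2\le C\Lambda.\tag{1.1}$$

The main result of [12] (Theorems 2.5 and 2.8) says that the distance to stationarity after $n$ steps is at most $2(1-1/T_0)^n$, where
$$T_0=\prod_{l=1}^s\frac{1+(r_l-1)g_l}{r_l}\ \ge\ \prod_{l=1}^s\frac{1+g_l}{2}\ =\ T\exp\Big(\frac12\sum_l\delta_l\Big)\ \ge\ T^2.\tag{1.2}$$
Its optimality is left open in [12, Remark 2.6(c)]. Theorems 2.1, 2.5 and 2.6 below answer this question. In particular, the exponent $\ln T_0$, of order $\sum\delta_l$, is replaced by $\ln T\le\frac18\sum\delta_l^2$.

We know of no earlier improvement of this bound under the same hypotheses. Much faster convergence of systematic scans is known under further assumptions, such as an algebraic structure [4], a Dobrushin condition [6], or approximate tensorization with bounded interaction degree [2]. The comparison theorems of [8] and [11] take the spectral gap of a random scan as their input. Here we assume only a bound on the ratios of probabilities of neighbouring states. The closest results of this kind concern log-Lipschitz perturbations in continuous spaces ([1], [3], [7]). E.g., [3] gives the Poincaré constant $\exp(L^2+4L)$ for an $L$-log-Lipschitz perturbation of the standard Gaussian. Our method is different.

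*Definition* 1.1. Let $k\ge2$ and $\delta,\varepsilon\ge0$. Let $\mathcal R_\varepsilon(k,\delta)$ be the set of probability vectors proportional to $(e^{u_1},\dots,e^{u_k})$, where $u\in[-\delta,\delta]^k$ has at most $\varepsilon k$ negative entries. A positive probability distribution $\zeta$ on $\Delta_{s+1}$ is an *$\varepsilon$-source* if
$$\big(\zeta(U)/\zeta(K)\big)_{U\text{ child of }K}\in\mathcal R_\varepsilon(r_l,\delta_l),\qquad\forall l\in\langle s\rangle,\ \forall K\in\Delta_l.$$

So $\mathcal R_0(k,\delta)$ consists of the probability vectors whose entries have ratios at most $e^\delta$. For $r_l=2$, the $0$-sources are those of Santha and Vazirani [13].

Define
$$J_\lambda(p,q)=-\ln\sum_jp_j^\lambda q_j^{1-\lambda},$$
$$c(k,\delta)=\max\{J_\lambda(p,q)\mid p,q\in\mathcal R_0(k,\delta),\ \lambda\in[0,1]\},\qquad \widehat T=\exp\sum_{l=1}^s c(r_l,\delta_l).$$
Thus $c(k,\delta)$ is the largest Chernoff information of two vectors of $\mathcal R_0(k,\delta)$. The reduction to two points in the next proof is known from differential privacy (see [5]).

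THEOREM 1.2. *Let $\lambda\in[0,1]$ and $0\le\delta\le\ln(1/f_*)$.*

(i) *If $p,q\in\mathcal R_0(k,\delta)$, then $J_\lambda(p,q)\le4\lambda(1-\lambda)\ln\cosh(\delta/2)$. Moreover, $c(k,\delta)=\ln\cosh(\delta/2)$ for even $k$. Hence $\widehat T\le T$, with equality if $r_1,\dots,r_s$ are even.*

(ii) *If $p,q\in\mathcal R_\varepsilon(k,\delta)$, there are $\hat p,\hat q\in\mathcal R_0(k,\delta)$ with $J_\lambda(p,q)\le J_\lambda(\hat p,\hat q)+C\varepsilon\delta^2$.*

*Proof.* (i) We may suppose that $p\neq q$. Under $q$, the ratio $p_j/q_j$ has mean $1$ and lies in an interval $[m,me^{2\delta}]$ with $m<1<me^{2\delta}$. By concavity, its moment of order $\lambda$ is at least that of the variable with mean $1$ supported on the two endpoints. Write the probability of the upper endpoint as $e^y/(1+e^y)$, and set $\Phi(y)=\ln(1+e^y)$. We obtain
$$J_\lambda(p,q)\le\lambda\Phi(y+2\delta)+(1-\lambda)\Phi(y)-\Phi(y+2\lambda\delta)=\int_0^{2\delta}G(v)\,\Phi''(y+v)\,dv,$$
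where $G(v)=\min((1-\lambda)v,\lambda(2\delta-v))$.

The maximum of $G$ is $2\delta\lambda(1-\lambda)$. For $0<\lambda<1$ and $0<\theta<1$, the set where $G$ exceeds $1-\theta$ times its maximum is an interval of length $2\delta\theta$. Since $\Phi''$ is even and decreases on $[0,\infty)$, its integral over an interval of this length is at most $\Phi'(\delta\theta)-\Phi'(-\delta\theta)=\tanh(\delta\theta/2)$. Therefore
$$J_\lambda(p,q)\le2\delta\lambda(1-\lambda)\int_0^1\tanh(\delta\theta/2)\,d\theta=4\lambda(1-\lambda)\ln\cosh(\delta/2).$$
For even $k$, equality holds when $\lambda=\frac12$, $p$ has weights $e^\delta$ on one half of $\langle k\rangle$ and $1$ on the other, and $q$ has the opposite weights.

(ii) Regard $J_\lambda$ as a function of the exponents $u,v\in[-\delta,\delta]^k$ of $p,q$. Its derivative in $u_j$ is $\lambda(p_j-\eta_j)$, where $\eta$ is the probability vector with exponents $\lambda u+(1-\lambda)v$. Both $p_j$ and $\eta_j$ lie in $[e^{-2\delta}/k,e^{2\delta}/k]$, so the derivative is at most $C\delta/k$ in absolute value. The same holds for $v_j$. Now replace the negative entries of $u$ and $v$ by $0$. This moves at most $2\varepsilon k$ entries, each by at most $\delta$. $\square$

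Set, for a sufficiently large $C$,
$$M=\min\big(CT\Lambda^C,\ \widehat T e^{C\sqrt\Lambda}\big).\tag{1.3}$$
A factor $C\Lambda$ in front of $M$ can be absorbed by enlarging the constant in (1.3).

THEOREM 1.3. *Let $\varepsilon=1/(2\Lambda)$. Any two $\varepsilon$-sources $\mu,\nu$ satisfy*
$$\sum_{K\in\Delta_{s+1}}\min(\mu(K),\nu(K))\ge1/M.$$

*Proof.* For $\sigma>0$ define
$$w_\sigma(y)=\max_{|\kappa|\le1/2}(\kappa y-4\sigma\kappa^2).$$
The maximizer is the point of $[-\frac12,\frac12]$ nearest to $y/(8\sigma)$, and it equals $w_\sigma'(y)$. So $w_\sigma'$ is $1/(8\sigma)$-Lipschitz. Also, $w_\sigma(0)=0$ and $w_\sigma(y)\ge|y|/2-\sigma$. For positive $\sigma_0,\dots,\sigma_s$ set
$$Z_l=\sum_{K\in\Delta_{l+1}}\sqrt{\mu(K)\nu(K)}\,\exp\Big(-w_{\sigma_l}\Big(\ln\frac{\mu(K)}{\nu(K)}\Big)\Big).$$
Then $Z_0=1$ and $Z_s\le e^{\sigma_s}\sum_{K\in\Delta_{s+1}}\min(\mu(K),\nu(K))$.

Fix $K\in\Delta_l$. Let $p,q$ be the conditional distributions of its children under $\mu,\nu$. Set $y=\ln(\mu(K)/\nu(K))$, $\kappa=w_{\sigma_l}'(y)$ and $\xi_U=\ln(p_U/q_U)$. Since $|\xi_U|\le4\delta_l$, we have $w_{\sigma_l}(y+\xi_U)\le w_{\sigma_l}(y)+\kappa\xi_U+\delta_l^2/\sigma_l$. Hence
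$$\sum_U\sqrt{p_Uq_U}\,e^{-w_{\sigma_l}(y+\xi_U)}\ge\exp\big(-w_{\sigma_l}(y)-J_{1/2-\kappa}(p,q)-\delta_l^2/\sigma_l\big).\tag{1.4}$$

First, take $\sigma_l=1+\sum_{m>l}c_m$. By Theorem 1.2,
$$w_{\sigma_l}(y)+J_{1/2-\kappa}(p,q)\le\kappa y-4\sigma_l\kappa^2+(1-4\kappa^2)c_l+C\varepsilon\delta_l^2\le w_{\sigma_{l-1}}(y)+c_l+C\varepsilon\delta_l^2.$$
So (1.4) gives $Z_l\ge Z_{l-1}\exp(-c_l-C\varepsilon\delta_l^2-\delta_l^2/\sigma_l)$. By (1.1) and $\sigma_{l-1}\le C\sigma_l$, we have $\varepsilon\sum\delta_l^2\le C$ and
$$\sum_l\frac{\delta_l^2}{\sigma_l}\le C\sum_l\frac{\sigma_{l-1}-\sigma_l}{\sigma_{l-1}}\le C\ln\frac{\sigma_0}{\sigma_s}=C\ln\Lambda.$$
This proves the lower bound $1/(CT\Lambda^C)$.

Second, take $\sigma_l=\sqrt\Lambda$ for all $l$. By (1.4) and Theorem 1.2(ii),
$$Z_l\ge Z_{l-1}\exp\big(-c(r_l,\delta_l)-C\varepsilon\delta_l^2-\delta_l^2/\sqrt\Lambda\big).$$
With (1.1), this proves the lower bound $\widehat T^{-1}e^{-C\sqrt\Lambda}$. $\square$

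The last inequality of this section plays the role of a chain rule for the Hellinger distance (compare [9]).

THEOREM 1.4. *Let $Y_0=1,Y_1,\dots,Y_m$ be nonnegative random variables such that $(Y_l^2)$ is a supermartingale. Then*
$$\Pr(Y_m=0)\le8\sum_{l=1}^m\mathbb E(Y_l-Y_{l-1})^2+2(1-\mathbb EY_m^2).$$

*Proof.* Let $F(u)=(1-u)_+^2$. For $0\le y<z$,
$$(F'(z^2)-F'(y^2))(z^2-y^2)\le8(z-y)^2.$$
Indeed, the left side is $0$ if $y\ge1$, and it is $2(z+y)^2(z-y)^2$ if $z\le1$. If $y<1<z$, it is $2(1-y^2)\frac{z+y}{z-y}(z-y)^2$, and $\frac{z+y}{z-y}\le\frac{1+y}{1-y}$. By convexity of $F$, it follows that
$$F(Y_l^2)-F(Y_{l-1}^2)\le F'(Y_{l-1}^2)(Y_l^2-Y_{l-1}^2)+8(Y_l-Y_{l-1})^2.$$
Since $-2\le F'\le0$, the first term on the right has mean at most $2\mathbb E(Y_{l-1}^2-Y_l^2)$. Sum over $l$, and use $F\ge0$, $F(0)=1$, $F(1)=0$. $\square$

## 2. THE CONVERGENCE RATE OF THE HYBRID CHAIN

Suppose that for each $l\in\langle s\rangle$ and any children $U,V$ of a block of $\Delta_l$ we are given a bijection $z\mapsto z^V$ of $U$ onto $V$, with $z^U=z$ and $(z^V)^U=z$ for $z\in U$. Let $\pi$ be a positive probability distribution on $S$ such that
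$$\pi_{z^V}\ge f_l\,\pi_z\quad\text{for all such }l,z,V.\tag{2.1}$$
Set $x_l=1/(f_l+r_l-1)$ and $a_l=f_lx_l$. For $z\in U$ define
$$(P_l)_{zz^V}=x_l\min\Big(1,\frac{\pi_{z^V}}{\pi_z}\Big)\quad(V\ne U),\qquad (P_l)_{zz}=a_l+x_l\sum_{V\ne U}\Big(1-\frac{\pi_{z^V}}{\pi_z}\Big)_+,\tag{2.2}$$
the other entries being $0$. Let $\Pi$ be the matrix which resamples the state from $\pi$ conditioned on its block of $\Delta_{s+1}$. It is the identity if $s=t$. The *hybrid Metropolis chain* has transition matrix
$$P=P_1P_2\cdots P_s\Pi.$$
We call one step of $P$ a *sweep*.

This is the chain of [12, Theorems 2.5 and 2.8]. Under the conditions (C1)–(C3) and (c1)–(c4) imposed there, $z^V$ is the only state of $V$ which can be proposed from $z$. In those theorems $f_l$ is the largest number satisfying (2.1). As in [12, Section 3], we also allow smaller ones.

The matrix $P_l$ is stochastic, is reversible with respect to $\pi$, and preserves the blocks of $\Delta_l$. Moreover,
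$$\frac1{r_l}\le x_l\le\frac2{r_l},\qquad (P_l)_{zz^V}\ge a_l\ \text{ for every }V,\qquad (P_l)_{zz}\le x_l+1-f_l.\tag{2.3}$$
By the *product case* we mean that $S=\langle r_1\rangle\times\dots\times\langle r_t\rangle$, the blocks of $\Delta_{l+1}$ fix the first $l$ coordinates, and the bijections at level $l$ change only coordinate $l$.

Set
$$\overline\alpha(P)=\frac12\max_{z,z'}\sum_y|P_{zy}-P_{z'y}|.$$
This coefficient is submultiplicative, and the distribution $p_n$ of the chain at time $n$ satisfies $\|p_n-\pi\|_1\le2\overline\alpha(P^n)$ (see [12, Section 2]). Păun's bound is $\overline\alpha(P)\le1-\prod_lr_la_l=1-1/T_0$.

We begin with a single sweep. Let $u_i^{(l)}$ be the probability vector on $\langle r_l\rangle$ all of whose entries, except the $i$th, equal $a_l$. Set
$$\mu_i=u_i^{(1)}\otimes\dots\otimes u_i^{(s)}\quad(i=1,2),\qquad D=\tfrac12\|\mu_1-\mu_2\|_1.$$
The proof of (i) below adapts the reduction to randomized response used in the optimal composition theorem of [10].

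THEOREM 2.1. (i) *We have $\overline\alpha(P)\le D\le1-1/T_0$. The second inequality is strict if at least two of the $f_l$ are smaller than $1$.*

(ii) *If $s<t$, then for any $r_1,\dots,r_t$ and $f_1,\dots,f_s$ there is a hybrid Metropolis chain with $\overline\alpha(P)=D$.*

*Proof.* (i) For $y,y'\ge0$ set $F_s(y,y')=\min(y,y')$ and
$$F_{l-1}(y,y')=\sum_jF_l\big(y\,u_1^{(l)}(j),\,y'u_2^{(l)}(j)\big).$$
These functions are concave and positively homogeneous. So they are superadditive, and $F_{l-1}\le F_l$. Also, $F_0(1,1)=1-D$.

If $p,q$ are probability vectors with all entries at least $a_l$, then
$$\sum_jF_l(yp_j,y'q_j)\ge F_{l-1}(y,y').\tag{2.4}$$
Indeed, the left side is concave in $(p,q)$, so it is smallest at some extreme point $(u_i^{(l)},u_{i'}^{(l)})$. There it equals $F_{l-1}(y,y')$ if $i\ne i'$, and $F_l(y,y')$ if $i=i'$.

Let $\mu,\nu$ be two rows of $P$. By (2.3), the step $P_l$ enters each child of the current block of $\Delta_l$ with probability at least $a_l$. The rest of the sweep stays in that child. So (2.4) shows that $\sum_{K\in\Delta_{l+1}}F_l(\mu(K),\nu(K))$ is nondecreasing in $l$. Hence $\sum_{K\in\Delta_{s+1}}\min(\mu(K),\nu(K))\ge1-D$. Both rows are proportional to $\pi$ on each of these blocks, and therefore $\frac12\|\mu-\nu\|_1\le D$.

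Each of the $N$ terms of $1-D=\sum_w\min(\mu_1(w),\mu_2(w))$ is at least $\prod a_l$. If $f_l,f_m<1$ and $l\ne m$, a term with $w_l=1$ and $w_m=2$ is strictly larger.

(ii) In the product case, set $i(z)=\min(z_t,2)$. Let $\pi_z$ be proportional to the product of the $f_l$ over those $l\le s$ for which $z_l\ne i(z)$. Start from $(i,\dots,i)$, where $i\in\{1,2\}$. After one sweep the first $s$ coordinates have distribution $\mu_i$. Hence $\overline\alpha(P)\ge D$. $\square$

*Remark* 2.2. We have
$$1/T_0\le1-D\le\sum_w\sqrt{\mu_1(w)\mu_2(w)}\le\prod_l\big((r_l-2)a_l+2\sqrt{a_l}\big).$$
As all $r_l\to\infty$, both ends tend to $\prod f_l$. So for large $r_l$ a substantial improvement must use more than the coefficient of one sweep.

For a function $\phi$ set $\|\phi\|_K^2=\sum_{z\in K}\pi_z\phi(z)^2$ and $\|\phi\|=\|\phi\|_S$. Define
$$\rho(P)=\max\Big\{\|P\phi\|\ \Big|\ \|\phi\|=1,\ \sum_z\pi_z\phi(z)=0\Big\},\qquad \tau(P)=\min\{n\mid\overline\alpha(P^n)\le\tfrac12\}.$$
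We call $1/(1-\rho(P))$ the *relaxation time* and $\tau(P)$ the *mixing time*.

The next result will allow us to build sources from a function which loses little norm during a sweep.

THEOREM 2.3. *Let $l\in\langle s\rangle$, $K\in\Delta_l$ and $0<\varepsilon\le\frac12$. For $\psi,\chi:K\to[0,\infty)$ set*
$$\mathcal E=\sum_{z,y\in K}\pi_z(P_l)_{zy}(\psi(z)-\chi(y))^2.$$
*Then there is $p\in\mathcal R_\varepsilon(r_l,\delta_l)$, indexed by the children $U$ of $K$, such that*
$$\sum_U\big(\|\psi\|_U-\|\chi\|_K\sqrt{p_U}\big)^2\le C\mathcal E/\varepsilon.$$

*Proof.* Write $k,f,g$ for $r_l,f_l,g_l$. Set $A_U=\|\psi\|_U$, $B_U=\|\chi\|_U$ and $d_U=A_U-B_U$. For children $U,V$, possibly equal, and $z\in U$, write $m_z=\min(\pi_z,\pi_{z^V})$. Set
$$[\phi]_{UV}^2=\sum_{z\in U}m_z\phi(z)^2,\qquad \{\phi\}_{UV}^2=\sum_{z\in U}(\pi_z-m_z)\phi(z)^2,$$
$$e_{UV}^2=\sum_{z\in U}\Big(m_z(\psi(z)-\chi(z^V))^2+(\pi_z-m_z)(\psi(z)-\chi(z))^2\Big).$$
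By (2.1), $\sqrt f\,\|\phi\|_U\le[\phi]_{UV}\le\|\phi\|_U$. By (2.2),
$$\mathcal E=x_l\sum_{U\ne V}e_{UV}^2+a_l\sum_Ue_{UU}^2\ge\frac fk\sum_{U,V}e_{UV}^2.\tag{2.5}$$
Minkowski's inequality gives
$$\big|[\psi]_{UV}-[\chi]_{VU}\big|\le e_{UV},\qquad\big|\{\psi\}_{UV}-\{\chi\}_{UV}\big|\le e_{UV}.\tag{2.6}$$

*Step* 1. We show that $\sum_Ud_U^2\le C\mathcal E$. Set $d_{UV}=[\psi]_{UV}-[\chi]_{UV}$. By (2.6), $|d_{UV}+d_{VU}|\le e_{UV}+e_{VU}$. If $A_U+B_U>0$, factoring $A_U^2-B_U^2$ gives
$$d_U=\frac{[\psi]_{UV}+[\chi]_{UV}}{A_U+B_U}\,d_{UV}+\frac{\{\psi\}_{UV}+\{\chi\}_{UV}}{A_U+B_U}\big(\{\psi\}_{UV}-\{\chi\}_{UV}\big).$$
The first fraction lies in $[\sqrt f,1]$ and the second in $[0,1]$. So $|\gamma_{UV}d_U-d_{UV}|\le\sqrt g\,e_{UV}$ for some $\gamma_{UV}\in[1,\sqrt g]$. This is also true if $A_U+B_U=0$. Therefore
$$|\gamma_{UV}d_U+\gamma_{VU}d_V|\le\bar e_{UV}:=2\sqrt g\,(e_{UV}+e_{VU}).\tag{2.7}$$

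Choose a set $\mathcal V$ of at least $k/2$ children on which the $d_V$ are all nonnegative or all nonpositive. For $U,V\in\mathcal V$, (2.7) gives $|d_U|\le\bar e_{UV}$. Squaring, averaging over $V\in\mathcal V$ and using (2.5), we get $\sum_{U\in\mathcal V}d_U^2\le C\mathcal E$. For arbitrary $U$, (2.7) gives $d_U^2\le2gd_V^2+2\bar e_{UV}^2$. Average over $V\in\mathcal V$ and sum over $U$ to finish this step.

*Step* 2. By (2.6),
$$\sqrt f\,A_U\le[\psi]_{UV}\le B_V+e_{UV}\le A_V+|d_V|+e_{UV}.$$
With Step 1 and (2.5), this gives
$$\frac1k\sum_{U,V}(A_U-\sqrt g\,A_V)_+^2\le C\mathcal E.\tag{2.8}$$

*Step* 3. Let $b$ be the $\lceil\varepsilon k\rceil$th smallest of the $A_U$. At least $\varepsilon k$ of them are $\le b$, at least $\varepsilon k$ are $\ge b$, and fewer than $\varepsilon k$ are $<b$. Let $\widetilde A_U$ be the point of $[b/\sqrt g,\,b\sqrt g]$ nearest to $A_U$.

If $A_U>\widetilde A_U$, then $A_U-\widetilde A_U\le A_U-\sqrt gA_V$ whenever $A_V\le b$. If $A_U<\widetilde A_U$, then $\widetilde A_U-A_U\le A_V-\sqrt gA_U$ whenever $A_V\ge b$. Squaring and averaging over these $V$, we obtain from (2.8) that $|A-\widetilde A|^2\le C\mathcal E/\varepsilon$, where $|\cdot|$ is the Euclidean norm.

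Set $p_U=\widetilde A_U^2/|\widetilde A|^2$ if $b>0$, and take $p$ uniform if $b=0$. Then $p\in\mathcal R_\varepsilon(k,\delta_l)$ and $\widetilde A=|\widetilde A|\sqrt p$. Since $|A|=\|\psi\|_K$,
$$\big|A-\|\chi\|_K\sqrt p\,\big|\le2|A-\widetilde A|+\big|\|\psi\|_K-\|\chi\|_K\big|.$$
The last term is at most $\sqrt{\mathcal E}$ by Minkowski's inequality, because both marginals of $\pi_z(P_l)_{zy}$ on $K\times K$ are the restriction of $\pi$. $\square$

To treat an arbitrary initial state we also need an estimate for the relative entropy $H(\mu)=\sum_z\mu(z)\ln(\mu(z)/\pi_z)$.

THEOREM 2.4. *For every probability distribution $\mu$ on $S$,*
$$H(\mu P)\le C\Lambda+C\delta_{\max}\big(H(\mu)-H(\mu P)\big).$$

*Proof.* Let $\mathrm{kl}(a,b)=a\ln(a/b)-a+b$. This function is nonnegative, homogeneous and subadditive. On $a\ge b$ it increases in $a$ and decreases in $b$. It also satisfies
$$\mathrm{kl}(a,b)\le(a-b)^2/b,\qquad \mathrm{kl}(a,b)\le(a-b)\ln(a/b).\tag{2.9}$$
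Set $\nu_l=\mu P_1\cdots P_l$. By reversibility,
$$H(\nu_{l-1})-H(\nu_l)=\sum_{y,z}\mathrm{kl}\big(\nu_{l-1}(y)(P_l)_{yz},\ \nu_l(z)(P_l)_{zy}\big).\tag{2.10}$$

Fix $K\in\Delta_l$ with $m:=\nu_{l-1}(K)=\nu_l(K)>0$, and a child $U$ of $K$. Write $k,f$ for $r_l,f_l$, and set
$$u=k\nu_{l-1}(U)/m,\qquad u'=k\nu_l(U)/m,\qquad v=k\pi(U)/\pi(K).$$
By (2.1), $f\le v\le1/f$. By (2.3) and $kx_l\le2-f$, we have $f\le u'\le1+(1-f)(1+u)$. So $|u'-v|\le C\delta_l(1+u)$.

Let $E_U$ be the sum of the terms of (2.10) with $y\in U$ and $z\in K\setminus U$. By (2.3), their first arguments add up to at least $\frac mk\cdot\frac{fu}2$, and their second arguments add up to at most $\frac{2m}k$. Hence there is $u_0\ge3$, depending only on $f_*$, such that
$$E_U\ge\frac mk\,\mathrm{kl}(fu/2,2)\ge\frac{m\,u\ln u}{Ck}\qquad\text{if }u>u_0.$$
By (2.9), $\mathrm{kl}(u',v)\le C\delta_l^2$ if $u\le u_0$, and $\mathrm{kl}(u',v)\le C\delta_l\,u\ln u$ if $u>u_0$. In both cases
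$$\frac mk\,\mathrm{kl}(u',v)\le C\delta_l^2\,\frac mk+C\delta_lE_U.$$

Sum over $U$, $K$ and $l$. We have $(\mu P)(U)=\nu_l(U)$ for $U\in\Delta_{l+1}$, and $\mu P$ is proportional to $\pi$ on each block of $\Delta_{s+1}$. So the left sides add up to $H(\mu P)$, by the chain rule. The right sides add up to at most $C\Lambda+C\delta_{\max}(H(\mu)-H(\nu_s))$. Finally, $H(\nu_s)\ge H(\mu P)$. $\square$

We can now prove our main result.

THEOREM 2.5. *Consider any hybrid Metropolis chain with $f_1,\dots,f_s\ge f_*>0$. For a constant $C$ depending only on $f_*$, and $M=\min(CT\Lambda^C,\widehat Te^{C\sqrt\Lambda})$, we have*

(i) $\dfrac1{1-\rho(P)}\le M$;

(ii) $\tau(P)\le M+C\,\dfrac{\ln\ln(3N)}{\ln(1+1/\delta_{\max})}$, *the last term being read as $0$ if $\delta_{\max}=0$;*

(iii) $\|p_n-\pi\|_1\le4\cdot2^{-n/\tau^*}$ *for all $n\ge0$ and all initial distributions, where $\tau^*$ is the right side of* (ii).

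*Proof.* (i) Let $\phi_0\neq0$ have mean $0$ under $\pi$. Set $\phi_l=P_l\phi_{l-1}$ for $l\in\langle s\rangle$, and $\phi_{s+1}=\Pi\phi_s$. Then $\phi_{s+1}$ is the image of $\phi_0$ under the adjoint of $P$. The adjoint also has norm $\rho(P)$ on functions with mean $0$. Set $\mathcal D=\|\phi_0\|^2-\|\phi_{s+1}\|^2$. Expanding the square, we have
$$\sum_{z,y}\pi_z(P_l)_{zy}(\phi_l(z)-\phi_{l-1}(y))^2=\|\phi_{l-1}\|^2-\|\phi_l\|^2.\tag{2.11}$$

By continuity, there is a number $\beta$ such that
$$\|(\phi_0-\beta)_+\|=\|(\beta-\phi_0)_+\|=:A.$$
Then $2A^2=\|\phi_0-\beta\|^2\ge\|\phi_0\|^2$. Set $\psi_l^+=(\phi_l-\beta)_+$ and $\psi_l^-=(\beta-\phi_l)_+$. Jensen's inequality gives
$$\|\psi_l^\pm\|_K\le\|\psi_{l-1}^\pm\|_K,\qquad\forall l\in\langle s+1\rangle,\ \forall K\in\Delta_l.\tag{2.12}$$
So the two numbers $A^2-\|\psi_{s+1}^\pm\|^2$ are nonnegative. Their sum is $\mathcal D$.

Fix a sign and omit it from the notation. Let $\varepsilon=1/(2\Lambda)$. For each $l\in\langle s\rangle$ and $K\in\Delta_l$, apply Theorem 2.3 to $\psi_l$ and $\psi_{l-1}$. The resulting vectors are the conditional distributions of an $\varepsilon$-source $\zeta$.

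Draw a block of $\Delta_{s+1}$ according to $\zeta$. For $0\le l\le s$, let $K_l$ be the block of $\Delta_{l+1}$ containing it, and set $K_{s+1}=K_s$. Define
$$Y_l=\frac{\|\psi_l\|_{K_l}}{A\sqrt{\zeta(K_l)}},\qquad0\le l\le s+1.$$
Then $Y_0=1$, the sequence $(Y_l^2)$ is a supermartingale by (2.12), and $1-\mathbb EY_{s+1}^2\le\mathcal D/A^2$.

The positive part is $1$-Lipschitz. So, for $l\in\langle s\rangle$, Theorem 2.3 and (2.11) give
$$A^2\,\mathbb E(Y_l-Y_{l-1})^2=\sum_{K\in\Delta_l}\ \sum_{U\text{ child of }K}\Big(\|\psi_l\|_U-\|\psi_{l-1}\|_K\sqrt{\tfrac{\zeta(U)}{\zeta(K)}}\Big)^2\le C\Lambda\big(\|\phi_{l-1}\|^2-\|\phi_l\|^2\big).$$
Since $0\le Y_{s+1}\le Y_s$, we also have $\mathbb E(Y_{s+1}-Y_s)^2\le\mathbb E(Y_s^2-Y_{s+1}^2)\le\mathcal D/A^2$. By Theorem 1.4,
$$\zeta^\pm\big(\{K\in\Delta_{s+1}\mid\psi_{s+1}^\pm=0\text{ on }K\}\big)\le C\Lambda\mathcal D/A^2.$$

The function $\phi_{s+1}$ is constant on each block of $\Delta_{s+1}$. So at least one of $\psi_{s+1}^+$ and $\psi_{s+1}^-$ vanishes on each such block. By Theorem 1.3,
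$$\frac1M\le\sum_{K\in\Delta_{s+1}}\min(\zeta^+(K),\zeta^-(K))\le\frac{C\Lambda\mathcal D}{\|\phi_0\|^2}.$$
Therefore $1-\rho(P)^2\ge1/(C\Lambda M)$. Enlarging the constant in $M$ gives (i).

(ii) If $\delta_{\max}=0$, then $D=0$ and $\tau(P)=1$. Suppose that $\delta_{\max}>0$. Let $C_1\ge1$ be a constant for which Theorem 2.4 holds, and set $\theta=C_1\delta_{\max}/(1+C_1\delta_{\max})$. Then
$$H(p_{n+1})-C_1\Lambda\le\theta\,(H(p_n)-C_1\Lambda).$$
By (2.1),
$$H(p_1)\le\max_{K\in\Delta_{s+1}}\ln\frac1{\pi(K)}\le\sum_{l=1}^s\ln(r_lg_l)\le C\ln N.$$
By concavity, $\ln(1/\theta)\ge C_1^{-1}\ln(1+1/\delta_{\max})$. Thus $H(p_{n_0})\le H_0:=C\Lambda$ for every initial distribution, where
$$n_0=1+\Big\lceil\frac{C_1\ln\ln(3N)}{\ln(1+1/\delta_{\max})}\Big\rceil.$$

Let $\phi=p_{n_0}/\pi$ and $R=\exp(8(H_0+1))$. Since $\phi\ln\phi\ge-1$, the set $\{\phi>R\}$ has $p_{n_0}$-probability at most $\frac18$. The function $\phi\,1_{\{\phi\le R\}}$ has norm at most $\sqrt R$. Treating these two parts separately, we obtain
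$$\|p_{n_0+n}-\pi\|_1\le\tfrac14+\rho(P)^n\sqrt R.$$
By (i), this is at most $\frac12$ when $n\ge C\Lambda M$. Since the initial distribution is arbitrary, $\overline\alpha(P^{n_0+n})\le\frac12$ for such $n$. Enlarging the constant again gives (ii).

(iii) By submultiplicativity, $\|p_n-\pi\|_1\le2\cdot2^{-\lfloor n/\tau(P)\rfloor}$. Now use (ii). $\square$

For the lower bound we use the maximum of two product distributions. This is a discrete counterpart of the density $\exp(-x^2/2+L|x|)$ on the line (see [7] and [3, Remark 1.5]).

THEOREM 2.6. *Let $f_1,\dots,f_s\ge f_*$, $\lambda\in[0,1]$, and $p^{(l)},q^{(l)}\in\mathcal R_0(r_l,\delta_l)$ for $l\in\langle s\rangle$. Set $B=\exp\sum_lJ_\lambda(p^{(l)},q^{(l)})$. In the product case there is a distribution $\pi$ satisfying* (2.1) *for which*
$$\min\Big(\tau(P),\ \frac1{1-\rho(P)}\Big)\ge\frac B{C\Lambda}.$$
*In particular, if $r_1,\dots,r_s$ are even, both times can be at least $T/(C\Lambda)$.*

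*Proof.* Let $\mu$ and $\nu$ be the product distributions with factors $p^{(l)}$ and $q^{(l)}$, respectively, for $l\le s$, and with uniform factors for $l>s$. Take $\pi$ proportional to $\max(\mu,\nu)$. It satisfies (2.1) because $\mu$ and $\nu$ do.

Set $L=\ln(\mu/\nu)$. A change of coordinate $l\le s$ changes $L$ by at most $2\delta_l$. So, at states where $L>2\delta_{\max}$, the matrices $P_l$ built from $\pi$ and from $\mu$ have the same rows. The matrix $\Pi$ is the same for both, and it preserves $L$.

Let $X_0,\dots,X_s$ be the successive states in a sweep of the chain built from $\mu$ and started from $\mu$. We claim that
$$\Pr\Big(\min_{0\le l\le s}L(X_l)\le2\delta_{\max}\Big)\le\omega:=C\Lambda/B.\tag{2.13}$$
Let $\xi_m$ and $\xi_m'$ be the values of $\ln(p^{(m)}/q^{(m)})$ at coordinate $m$ before and after its update. The pairs $(\xi_m,\xi_m')$ are independent, and each is exchangeable by reversibility. With $\kappa=1-\lambda$, we have
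$$L(X_l)=\sum_{m\le l}\xi_m'+\sum_{m>l}\xi_m,\qquad \mathbb Ee^{-\kappa\xi_m}=e^{-J_\lambda(p^{(m)},q^{(m)})}\ge e^{-\delta_m^2/8},$$
$$\mathbb Ee^{-2\kappa\xi_m}\le\Big(1+\sum_j\frac{(q_j^{(m)}-p_j^{(m)})^2}{p_j^{(m)}}\Big)^\kappa\le1+C\delta_m^2.$$

By (1.1), we can cut $\langle s\rangle$ into at most $C\Lambda$ intervals, on each of which $\sum\delta_m^2\le C$. Let $I=\{i+1,\dots,j\}$ be one of them. For $i\le l\le j$ write
$$L(X_l)=L_0+\sum_{m\in I}\xi_m-W_l,\qquad W_l=\sum_{i<m\le l}(\xi_m-\xi_m').$$
Here $L_0$ is independent of the pairs indexed by $I$, and $\mathbb Ee^{-\kappa L_0}\le C/B$. The increments of $W$ are independent and symmetric, and are bounded by $2\delta_m$. Doob's inequality gives
$$\mathbb E\max_{i\le l\le j}e^{2\kappa W_l}\le4\prod_{m\in I}\cosh(4\delta_m)\le C.$$
By independence and the Cauchy–Schwarz inequality, $\mathbb E\max_{i\le l\le j}e^{-\kappa L(X_l)}\le C/B$. Markov's inequality and a sum over the intervals prove (2.13).

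By stationarity of $\mu$ and a union bound over $n$ sweeps, $(\mu P^n)(L>0)\ge1-n\omega$. Interchanging $\mu$ with $\nu$ and $\lambda$ with $1-\lambda$, we get $(\nu P^n)(L<0)\ge1-n\omega$. Hence
$$\overline\alpha(P^n)\ge\tfrac12\|\mu P^n-\nu P^n\|_1\ge1-2n\omega,$$
and $\tau(P)\ge1/(4\omega)$. Since $|\mu-\nu|\le2\pi$, we also have
$$2(1-2\omega)\le\|\mu P-\nu P\|_1\le\rho(P)\,\|(\mu-\nu)/\pi\|\le2\rho(P).$$
So $1-\rho(P)\le2\omega$. For even $r_l$, take $\lambda=\frac12$ and the vectors from the proof of Theorem 1.2(i). Then $B=T$. $\square$

THEOREM 2.7. *Fix $k\ge2$ and $f\in(0,1)$. Let $\tau_s$ be the largest mixing time of a hybrid Metropolis chain with $r_l=k$ and $f_l=f$ for all $l\in\langle s\rangle$. Then, as $s\to\infty$,*
$$\ln\tau_s=s\,c(k,\ln(1/f))+O(\sqrt s).$$
*If $k$ is even, then*
$$\ln\tau_s=s\ln\frac{1+f}{2\sqrt f}+O(\ln s).$$

*Proof.* Here $\Lambda=O(s)$ and $N=k^s$. Apply Theorem 2.5(ii), and Theorem 2.6 with the same maximizer of $J_\lambda(p,q)$ at every level. $\square$

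*Remark* 2.8. (a) In the example of Theorem 2.1(ii), each $f_l$ is the largest number satisfying (2.1). The same holds in the example of Theorem 2.6 with even $r_l$, provided that $2\delta_{\max}\le\sum_l\delta_l$. To see this, change one coordinate of a state which maximizes $L$.

(b) The constants in Theorem 2.5 must depend on $f_*$. Take $s=t=1$, $r_1\ge g_1+1$, and $\pi$ proportional to $(1,f_1,\dots,f_1)$. The chain leaves state $1$ with probability at most $f_1$, and enters it with probability $x_1\le f_1$. So its relaxation time is at least $g_1/2$, while $T\le\sqrt{g_1}$.

(c) We have not determined the best power of $\Lambda$ in Theorem 2.5, nor whether the additive term in (ii) is needed.

## 3. SPECIAL CASES

We return to the two state spaces of [12, Section 3], taking $s=t$ throughout.

The first is $S=\mathbb S_n$, the set of permutations of $\langle n\rangle$. The blocks of $\Delta_{l+1}$ fix $\sigma(1),\dots,\sigma(l)$, and the moves at level $l$ are $\sigma\mapsto\sigma\circ(l,m)$ with $m>l$. Thus $t=n-1$ and $r_l=n-l+1$. Suppose that
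$$\pi_{\sigma\circ(l,m)}\ge e^{-\delta}\pi_\sigma\quad\text{for every }\sigma\text{ and every transposition }(l,m),\tag{3.1}$$
and take $f_l=e^{-\delta}$. The Mallows model with the Cayley metric and parameter $\theta=e^{-\delta}$ is one such distribution.

E.g., for $e^{-\delta}=\frac12$, the value used in [12], $T_0=\prod_{k=2}^n(2k-1)/k$ is of order $2^n/\sqrt n$. Theorem 2.5 gives
$$\tau(P)\le n^{O(1)}(3/\sqrt8)^n,\qquad 3/\sqrt8=1.0606\ldots,$$
for every $\pi$ satisfying (3.1).

When $\delta=b/\sqrt n$, (1.2) shows that $T_0$ grows exponentially in $\sqrt n$. In fact, a bounded number of sweeps suffices.

THEOREM 3.1. *Fix $b>0$. For each $n\ge2$, let $\pi$ be any distribution on $\mathbb S_n$ satisfying* (3.1) *with $\delta=b/\sqrt n$.*

(i) *The mixing time $\tau(P)$ is bounded by a constant depending only on $b$. So the hybrid chain mixes after $O(n)$ proposed transpositions.*

(ii) *Consider the Metropolis chain for $\pi$ which proposes a uniformly random transposition at each step, started from any permutation. After $\lfloor\frac1{10}n\ln n\rfloor$ steps, its $\ell^1$ distance to $\pi$ tends to $2$ as $n\to\infty$.*

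*Proof.* (i) Apply Theorem 2.5(ii) with $f_*=e^{-b}$. We have $\ln T\le b^2/8$, and $\ln\ln(3\,n!)/\ln(1+\sqrt n/b)$ is bounded in $n$.

(ii) Let $m$ be the number of steps. The number of positions which occur in no proposal has mean $n(1-2/n)^m\sim n^{4/5}$. Its variance is at most its mean, because the corresponding indicators are negatively correlated. So, with probability tending to $1$, the current permutation agrees with the initial one in at least $j=\lceil n^{3/4}\rceil$ positions. At most $n!/j!$ permutations have this property. By (3.1), $\pi_\sigma\le e^{b\sqrt n}/n!$ for every $\sigma$. Hence these permutations have $\pi$-probability at most $e^{b\sqrt n}/j!$, which tends to $0$. $\square$

At the end of [12], Păun expresses the belief that the hybrid chain outperforms the ordinary Metropolis chain on $\mathbb S_n$. Theorem 3.1 confirms this, against random transpositions, for the distributions it covers.

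The second space is $S=\{0,1,\dots,h\}^n$, updated one coordinate at a time. This is the product case with $t=n$ and $r_l=h+1$. Fix $h$ and take all $\delta_l$ equal to $\delta$.

If $\delta=b/\sqrt n$, Theorem 2.5 again gives $\tau(P)=O(1)$. This does not follow from Dobrushin's condition or from results for bounded interaction degree. Indeed, in the example of Theorem 2.6 with $h=1$, every coordinate has influence of order $\delta$ on every other one.

If $\delta=\sqrt{b\ln n/n}$, then $\ln T\sim\frac b8\ln n$. For odd $h$, Theorems 2.5 and 2.6 show that the worst mixing time is
$$n^{b/8+o(1)}.$$
By (1.2), the bound of [12] is polynomial in $n$ only when $\delta=O(\ln n/n)$.

For $h=1$, Theorem 2.1 also gives a simple bound with no unspecified constant. Here $\sum_w\sqrt{\mu_1(w)\mu_2(w)}=1/T$, so the Cauchy–Schwarz inequality yields
$$\overline\alpha(P)\le D\le\sqrt{1-T^{-2}}\le\tfrac12\Big(\sum_l\delta_l^2\Big)^{1/2}.$$
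The Ising example on the $10\times10$ grid in [12] has $n=100$ and $\delta=\frac1{16}$. For every distribution with these parameters we obtain $\|p_u-\pi\|_1\le2(5/16)^u$. This is below $0.0002$ for $u=8$, whereas [12] reports the bound $0.00032\ldots$ for $u=150$.
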